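# A short proof of the quadratic error formulas for kernel density estimators on mixing random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau (2002) showed that the kernel estimator of a smooth marginal density of a random field on $\mathbb Z^N$ has the same asymptotic mean squared and mean integrated squared errors as for independent data. His theorems require fast enough pairwise mixing and a uniform integral bound or Lipschitz condition on the joint densities of pairs. We give a short, self-contained proof of both theorems. Each covariance is compared with its value at a second bandwidth, determined by the lag, and dominated convergence does the rest. No splitting of the covariance sum, density inequality or $\beta$-mixing inequality is needed. For the integrated error, the summability condition on the $\beta$-mixing coefficients is weakened to the same condition on the $\alpha$-mixing coefficients.

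*Key words:* Kernel density estimation, Random field, Mixing, Quadratic error.
*MSC:* 62G07

## 1 Introduction

Observations made at neighboring sites of an image or a geographical grid are seldom independent, and random fields are the usual model for them (Guyon (1995)). It is natural to ask how much this dependence costs when a marginal density is estimated. The study of kernel estimators in this setting includes Tran (1990), Carbon, Tran and Wu (1997), Biau (2002) and El Machkouri (2011). This note concerns Biau's answer that, under suitable conditions, the first-order cost in quadratic error is zero. Our purpose is to prove it more simply.

To fix notation, let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be $\mathbb R^d$-valued random variables with a common density $f$. Stationarity is not assumed. We fix any norm $\|\cdot\|$ on $\mathbb R^N$, and write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For two random variables $U$ and $V$, put

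$$\alpha(U,V)=\sup_{E,F}\big|\mathbf P(U\in E,V\in F)-\mathbf P(U\in E)\mathbf P(V\in F)\big|,$$

where $E$ and $F$ are Borel sets. Let $\beta(U,V)$ be half the supremum of the sums of these absolute differences over pairs of finite Borel partitions. For integers $k\ge0$, let $\alpha_k$ and $\beta_k$ be the suprema of $\alpha(X_{\mathbf i},X_{\mathbf j})$ and $\beta(X_{\mathbf i},X_{\mathbf j})$ over $\|\mathbf i-\mathbf j\|\ge k$. Partitions into two sets show that $2\alpha_k\le\beta_k$. For $\theta>0$, set

$$a_{\mathbf k}=\alpha_{\lfloor\|\mathbf k\|\rfloor},\qquad S_\theta=\sum_{\mathbf k\in\mathbb Z^N}a_{\mathbf k}^\theta .$$

Thus $\alpha(X_{\mathbf i},X_{\mathbf j})\le a_{\mathbf i-\mathbf j}$. Comparing volumes, the shell $k\le\|\cdot\|<k+1$ contains $\mathrm O(k^{N-1})$ lattice points. Hence, for a constant $\gamma$ depending only on $N$ and the norm,

$$S_\theta\le\gamma\Big(1+\sum_{k\ge1}k^{N-1}\alpha_k^\theta\Big).\tag{1}$$

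The field is observed on the box $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites, and $\mathbf n\to+\infty$ means $\min_l n_l\to+\infty$. With $K_h=h^{-d}K(\cdot/h)$, the estimator of Rosenblatt (1956) and Parzen (1962) is

$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{h_{\mathbf n}}(x-X_{\mathbf i}).$$

Bosq (1995) found its asymptotic mean squared error (MSE) for time series. Biau (2002, Theorems 5 and 7) found both the MSE and the mean integrated squared error (MISE) for fields. The work lies in showing that the covariances between distinct sites are negligible. The customary method separates short lags from long ones at a distance depending on the bandwidth; see also Bosq (1998) and Johannes and Subba Rao (2007). Biau does this three times, with three different cutoffs. He also quotes a density inequality of Bosq (1995) and a covariance inequality of Delyon (1990) and Viennet (1997).

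Here the three cases follow from one elementary statement, Lemma 1. We regard each covariance as a function of the bandwidth and bound it, uniformly in the bandwidth, by a summable function of the lag. Several ingredients have precedents.

- Interpolating between two bounds for one covariance is a standard device (see, e.g., Doukhan and Louhichi (2001)). Outside the Lipschitz case, Lemma 1 amounts to this.
- In the Lipschitz case our second bandwidth is $\alpha^{1/(2d+1)}$, the scale that appears in Bosq's density inequality. We bypass that inequality by observing that the covariance is itself Lipschitz in the bandwidth.
- The Fourier computation in Lemma 2(iv) is the one used for strongly mixing sequences in Rio (2000, Chapter 1). To our knowledge it goes back to Mokkadem (1990). It is what allows $\beta$ to be replaced by $\alpha$.

Section 2 contains the two lemmas. The MSE and MISE theorems are stated in Sections 3 and 4, and everything is proved in Section 5, including the classical bias and variance expansions.

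## 2 Inequalities

**Lemma 1** *Let $m\ge d$, $s>-d$, $M>0$ and $\theta=(d+s)/(m+s)$, and assume $S_\theta<+\infty$. Suppose that real functions $c_{\mathbf i\mathbf j}$, $\mathbf i\ne\mathbf j$, satisfy, for all $h,t>0$,*

$$|c_{\mathbf i\mathbf j}(h)|\le M a_{\mathbf i-\mathbf j}\,h^{-m},\tag{2}$$

$$|c_{\mathbf i\mathbf j}(h)-c_{\mathbf i\mathbf j}(t)|\le M(h^s+t^s).\tag{3}$$

*Then*

$$\varepsilon(h)=\sup_{\mathbf i}\sum_{\mathbf j\ne\mathbf i}h^d|c_{\mathbf i\mathbf j}(h)|$$

*is at most $3MS_\theta$ for every $h>0$, and tends to $0$ as $h\to0$.*

Condition (3) holds if $|c_{\mathbf i\mathbf j}(h)|\le Mh^s$ for all $h$. It also holds, with $s=1$, if $c_{\mathbf i\mathbf j}$ is $M$-Lipschitz. The next lemma supplies bounds of these kinds.

**Lemma 2** *Let $K$ be bounded and integrable. Let $U$ and $V$ be $\mathbb R^d$-valued, with a joint density. Put $g=f_{(U,V)}-f_U\otimes f_V$, $\alpha=\alpha(U,V)$ and*

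$$c(x,h)=\mathrm{Cov}\big(K_h(x-U),K_h(x-V)\big).$$

*The following hold for all $x\in\mathbb R^d$ and $h,t>0$.*

(i) $|c(x,h)|\le4\|K\|_\infty^2\,\alpha\,h^{-2d}$.

(ii) *If $g\in L^p$ and $1/p+1/q=1$, then $|c(x,h)|\le\|K\|_q^2\,\|g\|_p\,h^{-2d/p}$.*

(iii) *If $g$ is $L$-Lipschitz on $\mathbb R^{2d}$ and $\mu=\int|u||K(u)|\,\mathrm du<+\infty$, then*

$$|c(x,h)-c(x,t)|\le2L\mu\|K\|_1\,|h-t|.$$

(iv) *If $\int|g(y-u,y-v)|\,\mathrm dy\le D$ for almost all $(u,v)$, then*

$$\int|c(x,h)|\,\mathrm dx\le D\|K\|_1^2\qquad\text{and}\qquad\Big|\int c(x,h)\,\mathrm dx\Big|\le8\|K\|_2^2\,\alpha\,h^{-d}.$$

## 3 Exact rate in mean squared error

Whenever $(X_{\mathbf i},X_{\mathbf j})$ has a density, we denote by $g_{\mathbf i\mathbf j}$ this density minus $f\otimes f$. The assumptions are as follows.

**(A1)** $K$ is even and integrable, $\int K=1$, $\|K\|_\infty\le A$ and $\int|u|^2|K(u)|\,\mathrm du\le A$.

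**(A2)** $h_{\mathbf n}\to0$ as $\mathbf n\to+\infty$.

**(A'2)** $h_{\mathbf n}\hat{\mathbf n}^{1/(d+4)}\to B>0$ as $\mathbf n\to+\infty$.

**(A3)** $f$ is of class $C^2$, and $f$ and its second partial derivatives are bounded by $C$.

**(A4)** For some $p\in\,]2,+\infty]$ and all $\mathbf i\ne\mathbf j$, $g_{\mathbf i\mathbf j}$ exists and $\|g_{\mathbf i\mathbf j}\|_p\le D$.

**(A'4)** For all $\mathbf i\ne\mathbf j$, $g_{\mathbf i\mathbf j}$ exists and is $L$-Lipschitz on $\mathbb R^{2d}$.

**(A5)** $\sum_{k\ge1}k^{N-1}\alpha_k^\theta<+\infty$, where

$$\theta=\frac{1-2/p}{2-2/p}\ \text{ under (A4)},\qquad\theta=\frac{d+1}{2d+1}\ \text{ under (A'4)}.$$

Let $H$ be the Hessian matrix of $f$, and set

$$\Delta_d(x)=\int\langle H(x)u,u\rangle K(u)\,\mathrm du=\sum_{1\le i,j\le d}\frac{\partial^2f}{\partial x_i\partial x_j}(x)\int u_iu_jK(u)\,\mathrm du.$$

**Theorem 3** *Assume* (A1), (A3), *either* (A4) *or* (A'4), *and* (A5). *Let $x\in\mathbb R^d$.*

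(i) *Under* (A2),

$$\mathbf E\big(f_{\mathbf n}(x)-f(x)\big)^2=\frac{h_{\mathbf n}^4}4\Delta_d^2(x)+\frac{f(x)\|K\|_2^2}{\hat{\mathbf n}h_{\mathbf n}^d}+\mathrm o\Big(h_{\mathbf n}^4+\frac1{\hat{\mathbf n}h_{\mathbf n}^d}\Big).$$

(ii) *Under* (A'2),

$$\hat{\mathbf n}^{4/(d+4)}\,\mathbf E\big(f_{\mathbf n}(x)-f(x)\big)^2\to\frac{B^4}4\Delta_d^2(x)+\frac{f(x)\|K\|_2^2}{B^d}.$$

The proof also gives a finite-sample bound.

**Corollary 4** *Under* (A1), (A3), *either* (A4) *or* (A'4), *and* (A5), *for every $\mathbf n$ and every $h_{\mathbf n}>0$,*

$$\sup_x\mathbf E\big(f_{\mathbf n}(x)-f(x)\big)^2\le\Lambda(1+S_\theta)\Big(h_{\mathbf n}^4+\frac1{\hat{\mathbf n}h_{\mathbf n}^d}\Big),$$

*where $\Lambda$ depends only on $d$, $A$, $C$, and on $(p,D)$ or $L$.*

**Remark 5** Biau assumes $\alpha_k\le Rk^{-r}$, with $r>2N(p-1)/(p-2)$ under (A4) and $r>N(2d+1)/(d+1)$ under (A'4). Both conditions say that $r\theta>N$. They therefore imply (A5), and Theorem 3 contains his Theorem 5. By (1), they also bound $S_\theta$ uniformly over his classes of fields, so Corollary 4 gives his Corollary 6.

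His moment condition is written with $K$ in place of $|K|$. This does not affect the theorems, which use only the absolute convergence already needed to define $\Delta_d$. For uniformity over signed kernels we read it with $|K|$, since otherwise $A$ would not control $\|K\|_2$.

## 4 Exact rate in mean integrated squared error

We keep (A1), (A2) and (A'2), and replace the other assumptions by the following.

**(B3)** $f$ is of class $C^2$, and $f$ and its second partial derivatives have $L^2$ norm at most $C$.

**(B4)** For all $\mathbf i\ne\mathbf j$, $g_{\mathbf i\mathbf j}$ exists and $\int|g_{\mathbf i\mathbf j}(y-u,y-v)|\,\mathrm dy\le D$ for almost all $(u,v)$.

**(B5)** $\sum_{k\ge1}k^{N-1}\alpha_k<+\infty$.

**Theorem 6** *Assume* (A1), (B3), (B4) *and* (B5), *and put $\Gamma_d=\|\Delta_d\|_2$.*

(i) *Under* (A2),

$$\mathbf E\|f_{\mathbf n}-f\|_2^2=\frac{h_{\mathbf n}^4}4\Gamma_d^2+\frac{\|K\|_2^2}{\hat{\mathbf n}h_{\mathbf n}^d}+\mathrm o\Big(h_{\mathbf n}^4+\frac1{\hat{\mathbf n}h_{\mathbf n}^d}\Big).$$

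(ii) *Under* (A'2),

$$\hat{\mathbf n}^{4/(d+4)}\,\mathbf E\|f_{\mathbf n}-f\|_2^2\to\frac{B^4}4\Gamma_d^2+\frac{\|K\|_2^2}{B^d}.$$

**Corollary 7** *Under* (A1), (B3), (B4) *and* (B5), *for every $\mathbf n$ and every $h_{\mathbf n}>0$,*

$$\mathbf E\|f_{\mathbf n}-f\|_2^2\le\Lambda(1+S_1)\Big(h_{\mathbf n}^4+\frac1{\hat{\mathbf n}h_{\mathbf n}^d}\Big),$$

*where $\Lambda$ depends only on $d$, $A$, $C$ and $D$.*

Biau assumes (B5) with $\beta_k$ in place of $\alpha_k$. Since $2\alpha_k\le\beta_k$, these statements contain his Theorem 7 and, with the reading of Remark 5, his Corollary 8.

## 5 Proofs

### 5.1 Proof of Lemma 1

Fix $\mathbf i\neq\mathbf j$, and write $\mathbf k=\mathbf i-\mathbf j$ and $c=c_{\mathbf i\mathbf j}$. If $a_{\mathbf k}=0$, then $c=0$ and we put $w_{\mathbf k}=0$. Otherwise take $t=a_{\mathbf k}^{1/(m+s)}$ as the second bandwidth.

For $h\ge t$, (2) gives $h^d|c(h)|\le Mt^{m+s}h^{d-m}\le Mt^{d+s}$. In particular $|c(t)|\le Mt^s$. For $h<t$, (3) then gives $|c(h)|\le M(2t^s+h^s)$. In both cases, with $z=\min(h,t)$,

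$$h^d|c(h)|\le w_{\mathbf k}(h):=M\big(2z^dt^s+z^{d+s}\big).$$

Because $d+s>0$, we have $w_{\mathbf k}(h)\le3Mt^{d+s}=3Ma_{\mathbf k}^\theta$, and $w_{\mathbf k}(h)\to0$ as $h\to0$. Since $\varepsilon(h)\le\sum_{\mathbf k\ne\mathbf 0}w_{\mathbf k}(h)$, the bound follows by summation and the limit by dominated convergence. ∎

### 5.2 Proof of Lemma 2

**Proof of (i)** For a real random variable $Y$ with $|Y|\le b$, we have $Y+b=\int_{-b}^b\mathbf 1_{\{Y>y\}}\,\mathrm dy$. The covariance of an indicator of $U$ and an indicator of $V$ is at most $\alpha$ in absolute value. Integrating twice gives the classical inequality

$$|\mathrm{Cov}(\varphi(U),\varphi(V))|\le4\alpha\sup|\varphi|^2\tag{4}$$

for bounded measurable $\varphi$. Take $\varphi=K_h(x-\cdot)$.

**Proof of (ii) and (iii)** We have

$$c(x,h)=\iint K_h(x-y)K_h(x-z)\,g(y,z)\,\mathrm dy\,\mathrm dz=\iint K(u)K(v)\,g(x-hu,x-hv)\,\mathrm du\,\mathrm dv.\tag{5}$$

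Hölder's inequality in the first integral gives (ii), as $\|K_h\|_q=h^{-d/p}\|K\|_q$. In the second integral, replacing $h$ by $t$ changes the value of $g$ by at most $L|h-t|(|u|+|v|)$. This gives (iii).

**Proof of (iv)** For the first bound, take absolute values in the second integral of (5) and integrate in $x$. For the other, let $\mathcal F$ be the Fourier transform. Plancherel's identity gives

$$\int K_h(x-y)K_h(x-z)\,\mathrm dx=\int|\mathcal FK_h(\xi)|^2\cos\big(2\pi\langle\xi,y-z\rangle\big)\,\mathrm d\xi.$$

Integrate this against the integrable function $g(y,z)$. By (5) and Fubini's theorem, the left side becomes $\int c(x,h)\,\mathrm dx$. On the right, by the addition formula, the cosine becomes

$$\mathrm{Cov}\big(\cos2\pi\langle\xi,U\rangle,\cos2\pi\langle\xi,V\rangle\big)+\mathrm{Cov}\big(\sin2\pi\langle\xi,U\rangle,\sin2\pi\langle\xi,V\rangle\big),$$

which is at most $8\alpha$ in absolute value by (4). Finally, $\int|\mathcal FK_h|^2=h^{-d}\|K\|_2^2$. ∎

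### 5.3 Proof of Theorem 3

Write $h=h_{\mathbf n}$, and let $c_{\mathbf i\mathbf j}(x,h)$ be the covariance of Lemma 2 for the pair $(X_{\mathbf i},X_{\mathbf j})$. Expanding the variance,

$$\mathbf E\big(f_{\mathbf n}(x)-f(x)\big)^2=e_h^2(x)+\frac{v_h(x)+\rho_{\mathbf n}(x)}{\hat{\mathbf n}h^d},\tag{6}$$

where $e_h=K_h*f-f$ is the bias and

$$v_h(x)=\int K^2(u)f(x-hu)\,\mathrm du-h^d(K_h*f)^2(x),\qquad\rho_{\mathbf n}(x)=\frac{h^d}{\hat{\mathbf n}}\sum_{\substack{\mathbf i,\mathbf j\in\mathcal I_{\mathbf n}\\ \mathbf i\ne\mathbf j}}c_{\mathbf i\mathbf j}(x,h).$$

Since $\int K=1$ and $K$ is even, Taylor's formula gives

$$h^{-2}e_h(x)=\int\!\!\int_0^1(1-\lambda)\,\langle H(x-\lambda hu)u,u\rangle\,K(u)\,\mathrm d\lambda\,\mathrm du.\tag{7}$$

**Proof of (i)** The functions $f$ and $H$ are bounded and continuous. By dominated convergence, $h^{-2}e_h(x)\to\Delta_d(x)/2$ and $v_h(x)\to f(x)\|K\|_2^2$.

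Now apply Lemma 1 to the functions $c_{\mathbf i\mathbf j}(x,\cdot)$. Lemma 2(i) gives (2) with $m=2d$. Under (A4), Lemma 2(ii) gives (3) with $s=-2d/p>-d$. Under (A'4), Lemma 2(iii) gives (3) with $s=1$. In each case $(d+s)/(2d+s)$ is the exponent $\theta$ of (A5), and $S_\theta<+\infty$ by (1). Hence $|\rho_{\mathbf n}(x)|\le\varepsilon(h)\to0$, and (i) follows from (6).

**Proof of (ii)** Substitute (A'2) in (i). ∎

**Proof of Corollary 4** In (6) we have $|e_h|\le d^2ACh^2$ by (7), $v_h\le C\|K\|_2^2$, and $|\rho_{\mathbf n}|\le3MS_\theta$ by Lemma 1. The constant $M$ comes from Lemma 2 and does not depend on $x$. Separating $|u|\le1$ from $|u|>1$ shows that $\|K\|_1$ and $\mu$ are bounded in terms of $d$ and $A$. So is every $\|K\|_q\le\max(\|K\|_1,\|K\|_\infty)$. ∎

### 5.4 Proof of Theorem 6

**Proof of (i)** We integrate (6) in $x$. By (7) and Minkowski's inequality,

$$\Big\|h^{-2}e_h-\frac{\Delta_d}2\Big\|_2\le\sum_{i,j}\int\!\!\int_0^1|u|^2|K(u)|\,\big\|H_{ij}(\cdot-\lambda hu)-H_{ij}\big\|_2\,\mathrm d\lambda\,\mathrm du.$$

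The inner norms are at most $2C$, and they tend to $0$ because translation is continuous in $L^2$. Thus $h^{-4}\|e_h\|_2^2\to\Gamma_d^2/4$. Next, since $\|K_h*f\|_2\le\|K\|_1\|f\|_2$,

$$\int v_h=\|K\|_2^2-h^d\|K_h*f\|_2^2\to\|K\|_2^2.$$

Finally, by Lemma 2(iv), the functions $h\mapsto\int c_{\mathbf i\mathbf j}(x,h)\,\mathrm dx$ satisfy (2) and (3) with $m=d$ and $s=0$. Here $\theta=1$, and $S_1<+\infty$ by (B5) and (1). Lemma 1 gives $|\int\rho_{\mathbf n}|\le\varepsilon(h)\to0$, which proves (i).

**Proof of (ii)** Substitute (A'2) in (i). ∎

**Proof of Corollary 7** We have $\|e_h\|_2\le d^2ACh^2$ by (7) and Minkowski's inequality, $\int v_h\le\|K\|_2^2$, and $|\int\rho_{\mathbf n}|\le3MS_1$. The norms of $K$ are bounded as in the proof of Corollary 4. ∎
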